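# Lower Bounds on the Cubic Subproblem Complexity of Variance-Reduced Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variance reduction has repeatedly lowered the number of Hessians used by cubic regularization on non-convex finite sums, while the number of cubic subproblems has stayed at $O(\epsilon^{-3/2})$. We prove that this number cannot be lowered, even if gradients and Hessian-vector products are essentially free. In sufficiently high dimension, a randomized algorithm that accesses Hessians through products and exact subproblem solves needs $\Omega(\epsilon^{-3/2})$ subproblems, each involving all $n$ components. We also prove a trade-off: an algorithm that solves $R$ subproblems must build them from $\Omega(n+\sqrt n\,\epsilon^{-9/2}/R^2)$ component Hessians. An algorithm attains this trade-off up to logarithmic factors, including one in the dimension. In particular, $\widetilde\Theta(n+\sqrt n/\epsilon^{3/2})$ is the optimal Hessian complexity among methods that solve $O(\epsilon^{-3/2})$ subproblems.

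## 1 Introduction

Consider minimizing an average of $n$ possibly non-convex functions with $\rho$-Lipschitz Hessians:

$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x).\tag{1.1}$$

A point is $\epsilon$-stationary if $\|\nabla F(\mathbf x)\|\le\epsilon$. It is an $(\epsilon,\epsilon_h)$-local minimum if also $\nabla^2F(\mathbf x)\succeq-\epsilon_h\mathbf I$. Cubic regularization (Nesterov and Polyak, 2006) finds such points by repeatedly solving

$$\min_{\mathbf h\in\mathbb R^d}\ \langle\mathbf g,\mathbf h\rangle+\frac12\langle\mathbf U\mathbf h,\mathbf h\rangle+\frac\theta6\|\mathbf h\|^3,\tag{1.2}$$

where $\mathbf g$ and $\mathbf U$ are the current gradient and Hessian, or estimates of them.

Zhou, Xu and Gu (2018a) measure such methods by two counts: calls to a Second-order Oracle (SO) for single components, and calls to a Cubic Subproblem Oracle (CSO) that solves (1.2). Their method, SVR Cubic, uses $\widetilde O(n+n^{4/5}/\epsilon^{3/2})$ SO calls and $O(1/\epsilon^{3/2})$ CSO calls, with no Lipschitz assumption on the gradients. Later work improved the first count and kept the second. The known lower bounds for this problem charge for gradient evaluations, so they leave open the following question:

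*If gradients and Hessian-vector products are free, how many cubic subproblems must be solved, and how many component Hessians must go into them?*

We answer it for algorithms that treat Hessians as linear operators. Let $K=\Delta_F\sqrt\rho/\epsilon^{3/2}$, where $\Delta_F$ bounds the initial optimality gap. Our contributions are as follows.

- We prove that $\Omega(K)$ CSO calls are necessary under any dimension-independent budget of gradients and Hessian-vector products. Moreover, $\Omega(K)$ of the calls must contain a Hessian of every component.
- We prove that $R$ CSO calls require $\Omega(n+\sqrt nK^3/R^2)$ component Hessians, and we give an algorithm with the same trade-off up to logarithms.
- When gradients are Lipschitz, we show that a small constant multiple of $K$ exact CSO calls does not break the $\Omega(\epsilon^{-7/4})$ barrier for first-order methods.

**Notation** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. For $\mathbf P\succ0$, $\|\mathbf z\|_{\mathbf P}^2=\mathbf z^\top\mathbf P\mathbf z$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. $\widetilde O$ hides logarithms, including $\log d$.

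## 2 Related Work

The closest work is SVR Cubic and its successors. Zhou, Xu and Gu (2018b) reduced the number of component Hessians to $\widetilde O(n+n^{2/3}/\epsilon^{3/2})$ by spending more gradients. Shen et al. (2019) and Zhou and Gu (2020) reached $\widetilde O(n+\sqrt n/\epsilon^{3/2})$ with a recursive estimator. When gradients and Hessians are charged equally, Wu et al. (2026a) proved that $\Theta(n+n^{3/4}K)$ calls are optimal for stationarity, improving the lower bound of Emmenegger et al. (2022).

A second line of research separates Hessians from gradients. Doikov et al. (2023) and Adil et al. (2025) reuse a Hessian for many steps. Wu et al. (2026b) prove matching lower bounds for the gradient–Hessian trade-off of a single function. Those bounds limit the number of gradients, whereas ours allow any number. For strongly convex sums, Arjevani and Shamir (2017) prove lower bounds under restrictions on the linear algebra performed with component Hessians.

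Our proofs use several known devices. Gated chains, random rotations and soft projections appear in Carmon et al. (2020). Dividing a chain among components follows Woodworth and Srebro (2016). Zhou (2026) used a block chain to prove $\Omega(\epsilon^{-7/4})$ for deterministic first-order methods, and Zhang et al. (2026) used large multiplicities to reach randomized ones. Lemma A.1 is a version of the reduction from matrix-vector queries to block Krylov methods (Chewi et al., 2023). The new ingredient is a subdivided $n$-ary tree in which some edges obstruct Hessian-vector products and others obstruct subproblem solves. Table 1 compares the results.

Table 1: Component Hessians and subproblem solves for finding an $\epsilon$-stationary point, with $\kappa\ge1$. Shen et al. use trust-region subproblems.

| Result | Component Hessians | CSO calls |
|---|---|---|
| Nesterov and Polyak (2006) | $O(nK)$ | $O(K)$ |
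| Zhou, Xu and Gu (2018a) | $\widetilde O(n+n^{4/5}K)$ | $O(K)$ |
| Shen et al. (2019); Zhou and Gu (2020) | $\widetilde O(n+\sqrt nK)$ | $O(K)$ |
| Upper bound (Theorem 5.1) | $\widetilde O(n+\sqrt nK/\kappa)$ | $O(K\sqrt\kappa\log 2\kappa)$ |
| Lower bound (Theorem 4.5) | any number | $\Omega(K)$ |
| Lower bound (Theorem 4.7) | $\Omega(n+\sqrt nK/\kappa)$ | given $O(K\sqrt\kappa)$ |

## 3 The Proposed Hard Instance

The instance is a chain of stages. In each main stage, a hidden vector must be carried from the root of a tree to its leaves. The tree has two kinds of edges.

*Stiff* edges belong to a fixed quadratic, so they do not affect $\rho$. They form paths too long to cross with Hessian-vector products. *Soft* edges are switched on as the chain advances, and a subproblem crosses one only if it contains a recent Hessian of the component that owns it. An algorithm with few recent Hessians must therefore alternate between products and solves.

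**The tree.** Fix integers $k\ge0$ and $m\ge2$, and let $\ell=(k+1)m$. The tree has root $o$ and layers $0,\dots,\ell$. For $t\in\{m,2m,\dots,km\}$, each vertex of layer $t-1$ has $n$ children, joined to it by soft edges of colors $1,\dots,n$. For every other $t$, it has one child, joined by a stiff edge whose color is congruent to $t$ modulo $n$. Let $n_t$ be the size of layer $t$, and let $v^-$ be the parent of $v$.

Put $\mu_0=\mu_\ell=1$. Put $\mu_t=1/(2k)$ on the $2k$ layers that touch soft edges, and $\mu_t=1/\ell$ on the rest. Put $\gamma_t=128k$ if the edges entering layer $t$ are soft, and $\gamma_t=128\ell$ otherwise. Thus

$$\sum_t\mu_t\le4,\qquad\sum_t1/\gamma_t\le1/64.\tag{3.1}$$

With $a_v=\sqrt{\mu_t/n_t}$ for $v$ in layer $t$, define a symmetric matrix $\mathbf A$ by

$$\mathbf y^\top\mathbf A\mathbf y=\|\mathbf y\|^2+\sum_{t=1}^{\ell}\frac{\gamma_t}{n_t}\sum_{v\in\text{layer }t}\Big(\frac{y_v}{a_v}-\frac{y_{v^-}}{a_{v^-}}\Big)^2.$$

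Write $\mathbf A=\mathbf B-\mathbf S$, where $-\mathbf S$ consists of the off-diagonal entries on soft edges. Let $\mathbf S_i$ consist of $n$ times the entries of $\mathbf S$ of color $i$. Let $\mathbf B_i$ consist of the diagonal of $\mathbf B$ and $n$ times its off-diagonal entries of color $i$. The averages over $i$ are $\mathbf S$ and $\mathbf B$.

**Lemma 3.1.**

1. $\mathbf B-\tau\mathbf S\succeq\mathbf I$ whenever $|\tau|\le1$.
2. $\|\mathbf S_i\|\le256k^2\sqrt n$. If $k=0$, then $\|\mathbf A\|\le1+512m^2$.
3. The vector $\mathbf u=\mathbf A^{-1}\mathbf e_o$ satisfies $0<u_o\le1$. Its restriction to any set of at least half the leaves has norm at least $1/12$.

**The chain.** Let $T$ be the smallest power of two with $T\ge\max\{1,k^2\sqrt n\}$. An *epoch* consists of *ramp stages* with scales $1,2,4,\dots,T$, followed by $T$ *tree stages* with scale 1. A tree stage is a copy of the tree. A ramp stage is a single vertex, for which $\mathbf A=\mathbf B=\mathbf B_i=1$ and $\mathbf u=1$. Concatenate $E$ epochs, number the stages $1,\dots,J$, and write $r_j$ for their scales.

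Let $V$ be the set of all vertices. Each vertex carries a variable $\mathbf x_v\in\mathbb R^D$, and each matrix $\mathbf M$ above acts as $\mathbf M\otimes\mathbf I_D$ on each block. Let $\mathbf x_j$ be the block of stage $j$, and let $\mathbf y_s$ collect the tree blocks of epoch $s$. Fix a unit vector $\mathbf w\in\mathbb R^D$. In block $j$, put $\mathbf e_j=\mathbf e_o\otimes\mathbf w$ and $\mathbf u_j=\mathbf u\otimes\mathbf w$.

Fix three smooth scalar functions:

- $\psi\ge0$, where $\psi'$ has compact support, $0\le\psi'\le1$, $\psi'=1$ on $[0,1]$, and $|\psi''|\le1/2$;
- $\chi$ nonincreasing, equal to 1 on $(-\infty,1/100]$ and to 0 on $[1/50,\infty)$;
- $\sigma$ with $\sigma(z)=z$ for $z\le1$, $0\le\sigma'\le1$, and $\sigma'=0$ for $z\ge2$.

Let $\Lambda=2+\|\chi'\|_\infty\|\psi\|_\infty$. Define the gates and the soft projection by

$$G_0=1,\qquad G_j(\mathbf x)=\chi(\|\mathbf x_j/r_j-\mathbf u_j\|),\qquad\pi(\mathbf y)=\Lambda T\,\sigma\Big(\frac{\|\mathbf y\|}{\Lambda T}\Big)\frac{\mathbf y}{\|\mathbf y\|},$$

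with $\pi(\mathbf 0)=\mathbf 0$. Let $\Gamma_s$ be the gate of the last ramp stage of epoch $s$. The components are

$$f_i(\mathbf x)=\sum_{j=1}^J\Big[\frac{\mathbf x_j^\top\mathbf B_i\mathbf x_j}{2r_j}-r_jG_{j-1}(\mathbf x)\,\psi\Big(\frac{\langle\mathbf e_j,\mathbf x_j\rangle}{r_j}\Big)\Big]-\sum_{s=1}^E\Gamma_s(\mathbf x)\Big[\frac12\pi(\mathbf y_s)^\top\mathbf S_i\pi(\mathbf y_s)+\Lambda^2T\Big].\tag{3.2}$$

**Lemma 3.2.** There is an absolute constant $C_0\ge1$ such that:

1. each $\nabla^2f_i$ is $C_0$-Lipschitz, and $F(\mathbf 0)-\inf F\le C_0ET$;
2. if $k=0$ and $n=1$, then $\nabla f_1$ is $C_0m^2$-Lipschitz;
3. $\|\nabla F(\mathbf x)\|\le1/200$ implies $G_J(\mathbf x)=1$.

## 4 Main Theory

We use the function class of SVR Cubic.

**Assumption 4.1** (Hessian Lipschitz, bounded gap)**.** Each $\nabla^2f_i$ is $\rho$-Lipschitz in spectral norm, and $F(\mathbf 0)-\inf F\le\Delta_F$.

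**Definition 4.2** (Oracles)**.**

- A *Product Oracle* (PO) call $(i,\mathbf x,\mathbf v)$ returns $f_i(\mathbf x)$, $\nabla f_i(\mathbf x)$ and $\nabla^2f_i(\mathbf x)\mathbf v$.
- An SO call $(i,\mathbf x)$ returns $f_i(\mathbf x)$ and $\nabla f_i(\mathbf x)$. It also *stores* the operator $\nabla^2f_i(\mathbf x)$ for all later subproblems.
- A CSO call $(\mathbf g,\mathbf U,\theta)$ returns an exact global minimizer of (1.2), chosen uniformly if there are several. The vector $\mathbf g$ and the number $\theta>0$ are arbitrary. We allow the limit $\theta=0$ when $\mathbf U\succ0$. The matrix $\mathbf U$ is any real linear combination of stored Hessians, the identity, and matrices $\mathbf z\mathbf z^\top$ with $\mathbf z$ an input or output of an earlier call.

A CSO call is *full* if its combination contains a stored Hessian of every component.

**Definition 4.3** (Algorithms)**.** A *$(Q,N,R)$-algorithm* is an adaptive randomized procedure with unlimited computation and memory. It makes at most $Q\ge1$ calls in total, of which at most $N$ are SO calls and at most $R$ are CSO calls. It *succeeds* in dimension $d$ if, on every instance satisfying Assumption 4.1, it outputs an $\epsilon$-stationary point with probability at least $1/2$.

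**Remark 4.4.** CSO complexity is meaningful only under some restriction on access, since an algorithm that reads the Hessian entries can solve (1.2) itself. For the same reason $d$ must grow with $Q$, as $d$ products reveal a Hessian. The model contains the cubic methods of Table 1 and permits low-rank quasi-Newton corrections. Gradients can be obtained from the PO, so $N$ need only count the Hessians used in subproblems.

Our first result bounds the number of subproblems.

**Theorem 4.5.** Let $K\ge C$ and $d\ge Cn^2K^2Q^3$. Every successful $(Q,N,R)$-algorithm makes at least $cK$ full CSO calls in the worst case. In particular, $R\ge cK$ and $N\ge n$.

**Remark 4.6.** The CSO complexity of SVR Cubic is therefore optimal in this model. Its use of all $n$ components in each subproblem, through the snapshot Hessian, is also necessary for $\Omega(K)$ of the subproblems. The bound extends to inexact oracles, since an exact answer is admissible for them.

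The next theorem links the two counts.

**Theorem 4.7.** Let $K\ge C$ and $d\ge Cn^{C(1+R/K)}(K+R)^2Q^3$. Every successful $(Q,N,R)$-algorithm satisfies

$$N\ge c\Big(n+\frac{\sqrt n\,K^3}{R^2}\Big).$$

With Lipschitz gradients, finitely many products can replace the CSO. The following result shows that having a few CSO calls does not make this cheaper.

**Theorem 4.8.** Let $K\ge C$, $L\ge C\sqrt{\rho\epsilon}$ and $d\ge CK^2Q^3$. Suppose a $(Q,N,R)$-algorithm succeeds on all instances that satisfy Assumption 4.1 and have $L$-Lipschitz component gradients. Then

$$R\ge cK\qquad\text{or}\qquad Q\ge c\,\Delta_FL^{1/2}\rho^{1/4}\epsilon^{-7/4}.$$

**Remark 4.9.** For $n=1$, the second bound is attained up to logarithms without any CSO call (Carmon et al., 2018). Theorem 4.8 extends the rate of Zhang et al. (2026) to algorithms that also solve up to $cK$ exact subproblems.

## 5 A Matching Algorithm

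Algorithm 1 uses the recursive Hessian estimator of Shen et al. (2019) as a preconditioner. Its inner step follows the logic of Newton-CG (Royer et al., 2020), and trading Hessian accuracy for inner iterations is in the spirit of Adil et al. (2025). We rescale so that $\rho=\epsilon=1$ and $\Delta_F=K$.

**Algorithm 1** Preconditioned Variance-Reduced Newton Method

**Input:** an integer $\kappa\ge1$. Set $\mathbf x=\mathbf 0$, $r=1/4$, $\delta=\kappa r$, $\nu=\lceil\sqrt{6\kappa}\log(128\sqrt\kappa)\rceil$ and $b=\lceil128\lceil\sqrt n\rceil\log(7700dK)\rceil$.

**Repeat:**

1. Update $\mathbf U$ in the first iteration and then once every $\lceil\kappa/2\rceil$ iterations. The first update, and every $\lceil\sqrt n\rceil$-th one after it, sets $\mathbf U=\nabla^2F(\mathbf x)$. Each other update adds the average of $\nabla^2f_i(\mathbf x)-\nabla^2f_i(\mathbf x')$ over $b$ independent uniform indices, where $\mathbf x'$ is the point of the previous update.
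2. Put $\mathbf g=\nabla F(\mathbf x)$ and $\mathbf H=\nabla^2F(\mathbf x)$, both accessed by PO calls. Put $\mathbf M=\mathbf H+2r\mathbf I$ and $\mathbf P=\mathbf U+4\delta\mathbf I$.
3. Call the CSO on $(\mathbf 0,\mathbf U+2\delta\mathbf I,1)$. If the answer is nonzero, let $\mathcal L$ be its span. Otherwise use $\nu+1$ CSO calls with $\theta=0$ to build $\mathcal L=\operatorname{span}\{(\mathbf P^{-1}\mathbf M)^t\mathbf P^{-1}\mathbf g:0\le t\le\nu\}$.
4. Minimize $\phi(\mathbf h)=\mathbf g^\top\mathbf h+\frac12\mathbf h^\top\mathbf H\mathbf h$ over $\mathcal L_r=\{\mathbf h\in\mathcal L:\|\mathbf h\|\le r\}$. If the minimum is at most $-r^3/3$, add the minimizer to $\mathbf x$. Otherwise stop and **output** $\mathbf x+\mathbf h$, where $\mathbf h$ minimizes $\|\mathbf g+\mathbf H\mathbf h\|$ over $\mathcal L_r$.

Step 4 involves explicit problems of dimension at most $\nu+1$ and needs no CSO call.

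**Theorem 5.1.** Let $K\ge1$. Under Assumption 4.1, Algorithm 1 outputs an $(\epsilon,\kappa\sqrt{\rho\epsilon})$-local minimum with probability at least $9/10$. It uses

$$R=O(K\sqrt\kappa\log2\kappa),\qquad N=O\Big(n+\frac{\sqrt nK\log(2dK)}\kappa\Big),\qquad Q=O(nR+N).$$

Taking $\kappa=1$ and applying Theorem 4.7 gives the following.

**Corollary 5.2.** Let $K\ge C$. Among algorithms with $O(K)$ CSO calls and $\operatorname{poly}(n,K,\log d)$ calls in total, the optimal number of stored Hessians for finding an $(\epsilon,\sqrt{\rho\epsilon})$-local minimum is $\widetilde\Theta(n+\sqrt nK)$. The lower bound holds in dimension polynomial in $n$ and $K$.

**Remark 5.3.** The dimension in Theorem 4.7 is polynomial when $R=O(K)$ or $n=1$. In general its logarithm grows like $(R/K)\log n$. When both $n$ and $R/K$ are large, the factor $\log d$ separating Theorems 4.7 and 5.1 is therefore not negligible on our instance.

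## 6 Conclusions

We showed that the subproblem count of variance-reduced cubic regularization is optimal even when gradients and Hessian-vector products are essentially free. We also determined how many component Hessians that count requires, and bounded the saving that extra subproblems can buy. Two questions remain open: whether the whole trade-off holds in polynomial dimension, and whether the bounds persist when arbitrary explicit matrices may be added to $\mathbf U$.

## A Proof of the Main Theory

Rescaling variables and function values preserves the oracle model, $K$ and $L/\sqrt{\rho\epsilon}$. We may thus assume $\rho=C_0$ and $\epsilon=1/200$. By Lemma 3.2, the instance (3.2) satisfies Assumption 4.1 whenever

$$ET\le c_0K,\qquad c_0=(200C_0)^{-3/2}.$$

In that case $|V|\le2K(\ell+1)n^k$. Take $D=8(2Q+1)|V|$. In each proof below, the dimension hypothesis gives $d\ge|V|D$, and we append unused coordinates to reach $d$.

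The algorithm receives the functions $f_i(\mathbf O^\top\mathbf x)$ for a Haar-distributed orthogonal matrix $\mathbf O$. We describe every vector $\mathbf z$ of the run by its *hidden coordinates* $\mathbf O^\top\mathbf z$.

### A.1 Reduction to spans

A vector $\mathbf h$ minimizes (1.2) if and only if $(\mathbf U+\lambda\mathbf I)\mathbf h=-\mathbf g$ and $\mathbf U+\lambda\mathbf I\succeq0$, with $\lambda=\theta\|\mathbf h\|/2$. It is unique if $\mathbf U+\lambda\mathbf I\succ0$ (Cartis et al., 2011, Theorem 3.1). Otherwise $\lambda=-\lambda_{\min}(\mathbf U)$, and the minimizers are $-(\mathbf U+\lambda\mathbf I)^+\mathbf g$ plus a sphere in the kernel of $\mathbf U+\lambda\mathbf I$.

A uniform choice is the minimizer nearest to a fresh standard Gaussian vector $\boldsymbol\zeta$, which we regard as submitted by the algorithm. Hence

$$\text{the CSO answer lies in every }\mathbf U\text{-invariant subspace containing }\mathbf g\text{ and }\boldsymbol\zeta.\tag{A.1}$$

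We also regard the final output as submitted, so at most $2Q+1$ vectors are submitted.

**Lemma A.1.** The run can be coupled with independent standard Gaussian vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{2Q+1}\in\mathbb R^d$ so that, in hidden coordinates, each submitted vector lies in the span of these vectors and the earlier answers.

*Proof.* Reveal $\mathbf O$ gradually. Maintain the span $Y$ of all vectors submitted or returned so far, together with the restriction of $\mathbf O^\top$ to $Y$. Conditionally on this history, $\mathbf O$ is uniform among the orthogonal extensions of that restriction. This property is preserved when we reveal the image or preimage of a vector determined by the history.

If a submitted vector has a nonzero component $\mathbf z\perp Y$, then $\mathbf O^\top\mathbf z/\|\mathbf z\|$ is uniform on the unit sphere of $(\mathbf O^\top Y)^\perp$. Generate it by projecting the next $\boldsymbol\xi$ onto that subspace and normalizing.

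All three oracles commute with rotations. The scalar answers and the hidden coordinates of the vector answers are therefore determined by the history, and we next reveal their images under $\mathbf O$. By induction, $\mathbf O^\top Y$ stays in the claimed span. ∎

Let $W\subseteq\mathbb R^D$ be spanned by the vertex components of all the $\boldsymbol\xi$'s. Its law is rotation invariant and $\dim W\le D/8$. The squared norm of the projection of $\mathbf w$ onto $W$ thus has mean at most $1/8$. By Markov's inequality,

$$\operatorname{dist}(\mathbf w,W)\ge1/2\tag{A.2}$$

with probability at least $5/6$. For $Z\subseteq V$, define the subspace

$$\mathcal X(Z)=\{\mathbf x:\mathbf x_v\in W\text{ for all }v\in V\setminus Z\}.$$

It contains every $\boldsymbol\xi$ and increases with $Z$.

### A.2 Marking the trees

We follow a run using a *current* tree stage and a set $Z$ of marked vertices. The set $Z$ consists of all earlier stages and a subtree of the current stage containing its root. When a tree stage becomes current, only its root is marked. Initially the first tree stage is current. The rules are:

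- A PO or SO call marks all children of marked vertices.
- A CSO call marks all vertices reachable from $Z$ along usable edges. A stiff edge of color $i$ is usable if $\mathbf U$ contains a stored Hessian of $f_i$. A soft edge of color $i$ is usable if $\mathbf U$ contains a Hessian of $f_i$ stored during the current epoch.
- After a call we may *close* the stage, which makes the next tree stage current.

A closing rule is *safe* if, after each call and possible closure, at least half the leaves of the current stage are unmarked.

**Lemma A.2.** Assume (A.2) and a safe closing rule. If stage $J$ is never closed, the output is not $\epsilon$-stationary.

*Proof.* We show by induction that all submitted and returned vectors lie in $\mathcal X(Z)$. For submitted vectors this follows from Lemma A.1 and the induction hypothesis.

Let $j$ be the current stage and let $\mathbf x\in\mathcal X(Z)$. Safety, Lemma 3.1(3) and (A.2) give $\|\mathbf x_{j'}/r_{j'}-\mathbf u_{j'}\|\ge1/24$ for every tree stage $j'\ge j$. For later ramp stages this distance is at least $1/2$. Therefore

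$$G_{j'}\text{ vanishes near }\mathbf x\text{ for every }j'\ge j.\tag{A.3}$$

Near $\mathbf x$, the component $f_i$ is then a smooth function of the following forms:

- $\langle\mathbf e_{j'},\mathbf x_{j'}\rangle$ for $j'\le j$, and $\langle\mathbf u_{j'},\mathbf x_{j'}\rangle$ for $j'<j$;
- $\|\mathbf x_{j'}\|^2$ and $\mathbf x_{j'}^\top\mathbf B_i\mathbf x_{j'}$ for all $j'$;
- $\mathbf y_s^\top\mathbf S_i\mathbf y_s$ for epochs $s$ up to the current one.

Let $Z^+$ be $Z$ together with its children. A vertex outside $Z^+$ has no neighbor in $Z$, so the gradients of all these forms lie in $\mathcal X(Z^+)$. The chain rule gives

$$\nabla f_i(\mathbf x)\in\mathcal X(Z^+),\qquad\nabla^2f_i(\mathbf x)=\mathbf M\otimes\mathbf I_D+\mathbf P,\qquad\operatorname{range}\mathbf P\subseteq\mathcal X(Z^+).$$

Here $\mathbf M$ is supported on the diagonal, on stiff edges of color $i$, and on soft edges of color $i$ in epochs up to the current one. This proves the claim for PO and SO calls.

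Now consider a CSO call, and let $Z'$ be the set it marks. By the last display and the induction hypothesis, $\mathbf U$ is the sum of a multiple of the identity, a matrix $\mathbf M\otimes\mathbf I_D$, and a matrix with range in $\mathcal X(Z)$. Within the current tree, the off-diagonal entries of $\mathbf M$ lie on usable edges. Every other stage is entirely marked or entirely unmarked. Thus no entry of $\mathbf M$ joins $Z'$ to its complement, and $\mathcal X(Z')$ is $\mathbf U$-invariant. By (A.1) it contains the answer.

Finally, (A.3) gives $G_J=0$ at the output, and Lemma 3.2(3) applies. ∎

Consequently, if the budgets never allow stage $J$ to close under some safe rule, the success probability averaged over $\mathbf O$ is at most $1/6$. The algorithm then fails on some fixed instance.

### A.3 Proof of Theorem 4.5

Take $k=0$, $m=nQ+2$ and $E=\lfloor c_0K\rfloor$. Each epoch has one tree stage, which is a path of $m$ edges. Close the stage after each full CSO call.

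A PO or SO call extends the marked path by one edge. A CSO call that is not full extends it by at most $n-1$ edges, since any $n$ consecutive edges carry all colors. Without a full call the marked path has at most $nQ<m$ edges, so the rule is safe. Closing all stages takes $E\ge c_0K/2$ full calls. ∎

### A.4 Proof of Theorem 4.7

By Theorem 4.5, $N\ge n$ and $R\ge cK$. Take $m=Q+2$ and $k=2\lceil4R/(c_0K)\rceil$. Then $k=O(R/K)$ and $T\le2k^2\sqrt n$, and it suffices to prove $N=\Omega(\sqrt nK/k^2)$.

If $T>c_0K$, then $\sqrt nK/k^2\le2n/c_0$, and $N\ge n$ suffices. Otherwise take $E=\lfloor c_0K/T\rfloor\ge c_0K/(2T)$. Close the stage after a CSO call in either of two cases: it is the $(k/2)$-th CSO call of the stage, or more than $n/2$ SO calls have been made in the current epoch.

*The rule is safe.* Before the first CSO call of a stage, the marked depth is at most $Q<m$, so no soft edge has been crossed. Now suppose the stage is still open after $q\ge1$ CSO calls. Let $I$ be the set of indices of the SO calls made in this epoch before the last of them. Then $q<k/2$ and $|I|\le n/2$.

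The CSO calls of the stage have crossed only soft edges with colors in $I$. After each of them, the PO and SO calls that precede the next one extend each marked branch by fewer than $m$ edges. They therefore cross at most one further soft edge on that branch. It follows that the path to a marked leaf has at most $q<k/2$ soft edges with colors outside $I$.

For a uniformly random leaf, the $k$ soft colors are independent and uniform. With probability at least $1/2$, at least $k/2$ of them lie outside $I$. Hence at least half the leaves are unmarked.

*Counting.* A completed epoch contains either more than $n/2$ SO calls or at least $Tk/2$ CSO calls. Success therefore requires

$$\frac{2N}n+\frac{2R}{Tk}\ge E.$$

By the choice of $k$, the second term is at most $c_0K/(4T)\le E/2$. Thus

$$N\ge\frac{nE}4\ge\frac{c_0nK}{8T}\ge\frac{c_0\sqrt nK}{16k^2}.\qquad∎$$

### A.5 Proof of Theorem 4.8

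Using identical components, we may assume $n=1$. Take $k=0$, $E=\lfloor c_0K\rfloor$ and $m=\min\{\lfloor\sqrt{L/C_0}\rfloor,Q+2\}\ge2$. The gradient is $L$-Lipschitz by Lemma 3.2(2).

Close a stage after its first CSO call or its $m$-th call, whichever comes first. This rule is safe, so success requires $R+Q/m\ge c_0K/2$. If $R\le c_0K/4$, then $Q/m\ge c_0K/4\ge1$. This forces $m=\lfloor\sqrt{L/C_0}\rfloor$. Undoing the scaling gives $Q=\Omega\big(K(L/\sqrt{\rho\epsilon})^{1/2}\big)$, which is the stated bound. ∎

## B Proof of the Technical Lemmas

### B.1 Proof of Lemma 3.1

(1) By definition $\mathbf B-\mathbf S\succeq\mathbf I$. Changing the sign of $y_v$ whenever an odd number of soft edges lie above $v$ turns this form into $\mathbf B+\mathbf S$. Take convex combinations of the two.

(2) If the edges entering layer $t$ are soft, then $n_t=n\,n_{t-1}$. The corresponding entries of $\mathbf S$ equal $\gamma_t/(n_ta_va_{v^-})=256k^2/\sqrt n$. Soft edges of one color form a matching, which gives the bound on $\|\mathbf S_i\|$. For $k=0$, use $\gamma_t=128m$ and $a_v^2\ge1/m$.

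(3) Since $\mathbf A\succeq\mathbf I$, we have $0<u_o\le1$. The tree automorphisms preserve $\mathbf A$ and act transitively on each layer, so $u_v=a_v\varphi_t$ on layer $t$ for some numbers $\varphi_t$. The vector $\mathbf a=(a_v)$ satisfies $\mathbf A\mathbf a=\mathbf a$. Therefore

$$\sum_t\mu_t\varphi_t=\langle\mathbf a,\mathbf A\mathbf u\rangle=1,\qquad\sum_t\gamma_t(\varphi_t-\varphi_{t-1})^2\le\mathbf u^\top\mathbf A\mathbf u=u_o\le1.$$

By (3.1), some $\varphi_t$ is at least $1/4$. By (3.1) and Cauchy–Schwarz, any two of the $\varphi_t$ differ by at most $1/8$. So $\varphi_\ell\ge1/8$, and each leaf has $u_v^2\ge1/(64n_\ell)$. Half the leaves carry norm at least $1/\sqrt{128}>1/12$. ∎

### B.2 Proof of Lemma 3.2

*Parts (1) and (2).* The maps $\mathbf z\mapsto\chi(\|\mathbf z\|)$ and $\mathbf z\mapsto\sigma(\|\mathbf z\|)\mathbf z/\|\mathbf z\|$ have bounded directional derivatives of orders 0 to 3. The bounds do not depend on the dimension, as one sees by restricting to the plane spanned by the point and the direction.

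The $\mathbf B_i$ terms of (3.2) are quadratic. For $j\ge2$, the third derivative of the $j$-th $\psi$ term in direction $\mathbf h$ is

$$O\big(r_j(\|\mathbf h_{j-1}\|/r_{j-1}+\|\mathbf h_j\|/r_j)^3\big)=O(\|\mathbf h_{j-1}\|^3+\|\mathbf h_j\|^3),$$

because $1\le r_j\le2r_{j-1}$. For $j=1$ it is $O(\|\mathbf h_1\|^3)$.

Since $\|\mathbf S_i\|\le256T$, the $s$-th term of the last sum has the form $T^3\Phi(\mathbf x_j/T,\mathbf y_s/T)$. Here $j$ is the last ramp stage of the epoch, and $\Phi$ has third derivative $O(1)$. Different epochs involve disjoint blocks. Summing and polarizing shows that $\nabla^3f_i$ is bounded by an absolute constant.

If $k=0$ and $n=1$, then $T=1$ and $\mathbf S_1=0$. The same estimates for second derivatives, together with Lemma 3.1(2), give part (2).

For the gap, note that $F(\mathbf 0)\le0$. Also $\Gamma_s\pi(\mathbf y_s)^\top\mathbf S\pi(\mathbf y_s)=\tau\mathbf y_s^\top\mathbf S\mathbf y_s$ for some $\tau\in[0,1]$. Lemma 3.1(1) and $\sum_jr_j\le3ET$ then give $F\ge-(3\|\psi\|_\infty+\Lambda^2)ET$.

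*Part (3).* Suppose $\|\nabla F(\mathbf x)\|\le1/200$. Fix an epoch, write $\mathbf y=\mathbf y_s$, and differentiate $F$ along the dilation of $\mathbf y$. The $\mathbf B$ and $\mathbf S$ terms contribute $\mathbf y^\top(\mathbf B-\tau\mathbf S)\mathbf y$, where

$$\tau=\Gamma_s\,\sigma(z)\sigma'(z)/z\in[0,1],\qquad z=\|\mathbf y\|/(\Lambda T),$$

and $\sigma(z)/z$ is read as 1 at $z=0$. On each tree block, the gradient of the $\psi$ terms has norm at most $\Lambda-1$. Hence

$$\|\mathbf y\|^2\le\mathbf y^\top(\mathbf B-\tau\mathbf S)\mathbf y\le\Lambda\sqrt T\|\mathbf y\|.$$

It follows that $\|\mathbf y\|\le\Lambda\sqrt T$, so $\pi$ agrees with the identity to first order at $\mathbf y$. If $\mathbf y^\top\mathbf S\mathbf y<0$, then Lemma 3.1(1) gives

$$-\mathbf y^\top\mathbf S\mathbf y\le\mathbf y^\top\mathbf B\mathbf y\le\mathbf y^\top(\mathbf B-\tau\mathbf S)\mathbf y\le\Lambda^2T.$$

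In every case $\frac12\mathbf y^\top\mathbf S\mathbf y+\Lambda^2T\ge0$. Thus, at $\mathbf x$, every gate enters $F$ with a nonpositive coefficient.

We now show by induction that every gate equals 1. Suppose this holds for the gates before stage $j$, and put $\mathbf z=\mathbf x_j/r_j$. Since $\chi$ is nonincreasing,

$$\nabla_{\mathbf x_j}F=\mathbf A\mathbf z-\psi'(\langle\mathbf e_j,\mathbf z\rangle)\mathbf e_j+\beta(\mathbf z-\mathbf u_j)\qquad\text{for some }\beta\ge0.$$

We have $\mathbf A\mathbf u_j=\mathbf e_j$, $\psi'(u_o)=1$ and $|\psi''|\le1/2$. Therefore

$$\langle\nabla_{\mathbf x_j}F,\mathbf z-\mathbf u_j\rangle\ge\tfrac12\|\mathbf z-\mathbf u_j\|^2.$$

This gives $\|\mathbf z-\mathbf u_j\|\le1/100$, so $G_j=1$. ∎

## C Proof of Theorem 5.1

*Cost.* Each step decreases $F$ by at least $r^3/3-r^3/6=1/384$. There are thus at most $385K$ iterations, and at most $768K/\kappa$ updates after the first. An exact update costs $n$ SO calls and any other update costs $2b$. Each iteration uses $O(\nu)$ CSO calls and $O(n\nu)$ PO calls. This gives the stated counts.

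*Accuracy of $\mathbf U$.* We use the matrix Azuma inequality (Tropp, 2012, Theorem 7.1). It implies that a sum of $q$ symmetric $d\times d$ martingale differences, each of norm at most $a$, has norm at least $t$ with probability at most $2d\exp(-t^2/(8qa^2))$.

Consecutive update points are within distance $\delta$. At an update point, the error is a sum of at most $b\lceil\sqrt n\rceil$ martingale differences of norm at most $2\delta/b$. It exceeds $\delta/2$ with probability at most $2d\exp(-b/(128\lceil\sqrt n\rceil))$. Each iterate is within $\delta/2$ of the latest update point. By a union bound, with probability at least $9/10$ we have $\|\mathbf U-\mathbf H\|\le\delta$ in every iteration. Assume this event.

*The last iteration.* Here $\phi>-r^3/3$ on $\mathcal L_r$. It follows that $\mathbf H\succeq-r\mathbf I$ on $\mathcal L$: otherwise a suitably signed step of length $r$ would give $\phi<-r^3/2$.

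A nonzero answer $\mathbf h$ to the first call in step 3 would satisfy $\mathbf h^\top\mathbf U\mathbf h<-2\delta\|\mathbf h\|^2$, and hence $\mathbf h^\top\mathbf H\mathbf h<-r\|\mathbf h\|^2$. So the answer was zero, and $\mathbf U\succeq-2\delta\mathbf I$. Consequently

$$\mathbf H\succeq-3\delta\mathbf I,\qquad\mathbf P\succeq2\delta\mathbf I,\qquad0\preceq\mathbf P-\mathbf M\preceq5\delta\mathbf I.$$

Put $\mathbf z=\mathbf P^{-1}\mathbf g$. Then $\|\mathbf z\|_{\mathbf P}\le1$. Otherwise $-\mathbf z/(8\|\mathbf z\|_{\mathbf P})$ would lie in $\mathcal L_r$ and give $\phi\le-1/8+1/128$.

On $\mathcal L$ we have $\mathbf M\succeq r\mathbf I$, so $\mathbf M\preceq\mathbf P\preceq6\kappa\mathbf M$ there. The $\mathbf P$-orthogonal compression of $\mathbf P^{-1}\mathbf M$ to $\mathcal L$ is thus self-adjoint with spectrum in $[1/(6\kappa),1]$. A shifted Chebyshev polynomial $p$ of degree $\nu$ has $p(0)=1$ and satisfies

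$$|p|\le2e^{-\nu/\sqrt{6\kappa}}\le\frac1{64\sqrt\kappa}$$

on that interval. On $\mathbf z$, polynomials of degree at most $\nu$ in $\mathbf P^{-1}\mathbf M$ agree with the same polynomials in its compression. So $\mathbf q=p(\mathbf P^{-1}\mathbf M)\mathbf z$ lies in $\mathcal L$ and has $\|\mathbf q\|_{\mathbf P}\le1/(64\sqrt\kappa)$.

Since $p(0)=1$, we can write $\mathbf P\mathbf q=\mathbf g+\mathbf M\mathbf h_0$ with $\mathbf h_0\in\mathcal L$. Put $\mathbf h=\mathbf h_0-\mathbf q$. Then

$$\|\mathbf g+\mathbf M\mathbf h\|=\|(\mathbf P-\mathbf M)\mathbf q\|\le\frac{5\delta\|\mathbf q\|_{\mathbf P}}{\sqrt{2\delta}}\le\frac{r^2}2.$$

If $\|\mathbf h\|>r$, then $\tau=r/\|\mathbf h\|$ would give

$$\phi(\tau\mathbf h)=\tau\langle\mathbf g+\mathbf M\mathbf h,\mathbf h\rangle-(\tau-\tau^2/2)\,\mathbf h^\top\mathbf M\mathbf h-r^3\le-r^3/2,$$

a contradiction. Hence $\mathbf h\in\mathcal L_r$ and $\|\mathbf g+\mathbf H\mathbf h\|\le5r^2/2$.

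The step chosen for the output has residual no larger. By the Hessian Lipschitz condition, the output has gradient norm at most $3r^2<1$, and its smallest Hessian eigenvalue is at least $-3\delta-r\ge-\kappa$. ∎
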